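\documentclass{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\WCE}{WCE}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LGr}{LGr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Monte Carlo integration on matrix manifolds]{Exact asymptotics and dimension-free optimality of Monte Carlo integration on matrix manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the worst-case error of cubature with $N$ independent uniform points and optimal Mat\'ern weights on Stiefel, Grassmann, flag, and Lagrangian Grassmann manifolds. In dimension $d$ and smoothness $s=\nu+d/2$, Sorokin, Guo, and Lim bounded the moments of this error by a multiple of $(\log N/N)^{s/d}$, and a theorem of Krieg and Sonnleitner gives the order $N^{-s/d}$ with unspecified constants. We prove that $N^{s/d}$ times the error converges in every $L_q$, $q<\infty$, to a deterministic limit. The limit is an explicit expression times a universal factor which tends to one as $\nu/d\to0$. It exceeds the corresponding constant of the best possible rule by a factor of at most $e^{\nu/2}+o(1)$ as $d\to\infty$. We also find the order of the error for every $N\ge1$ and match it with a lower bound for all rules exact on constants. The constants in these bounds depend only on $\nu$ and, for flag manifolds, on a ratio of eigenvalue gaps.
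\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Sorokin, Guo, and Lim \cite{SGL} recently proposed a simple way to integrate over matrix manifolds: draw independent uniform points, then solve one linear system for the weights. They justify the method by its order of convergence. Since these manifolds often have large dimension $d$, the order alone says little. For $d=49$ and $s=25$, the factor gained by $N^{-s/d}$ over $N^{-1/2}$ is less than $1.2$ at a million points, so everything depends on the constant. Here we study that constant, the behavior before the asymptotic rate sets in, and how much could be gained by optimizing the points.

\subsection{Matrix manifolds}

Let $\F\in\{\R,\mathbb C,\mathbb H\}$ have real dimension $\mathsf f$, and let $\G_n$ be $\mathrm O(n)$, $\mathrm U(n)$, or $\mathrm{Sp}(n)$ accordingly. Each manifold $\M$ of \cite{SGL} is the orbit of a base point under a compact group $\G$, which acts linearly and preserves the Frobenius norm; see Table~\ref{tab:M}. There $Q^{\mathsf L}=I_{n,n}Q^*I_{n,n}$ with $I_{n,n}=\diag(I_n,-I_n)$, and $Q^{\mathsf S}=-J_{2n}Q^\top J_{2n}$ with $J_{2n}$ the standard symplectic matrix. The real numbers $a_j$ are distinct, $\sum_jn_j=n$, and $p=1$ gives the Grassmann manifolds. We require $k<n$ for real Stiefel manifolds, so that $\M$ is connected.

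\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
$\M$&$\G$&$Q\cdot X$&base point&dimension $d$\\\hline
Stiefel&$\G_n$&$QX$&first $k$ columns of $I_n$&$\mathsf fnk-k-\mathsf fk(k-1)/2$\\
flag&$\G_n$&$QXQ^*$&$\diag(a_1I_{n_1},\dots,a_{p+1}I_{n_{p+1}})$&$\mathsf f\sum_{i<j}n_in_j$\\
$\LGr(\R^{2n})$&$\mathrm U(n)$&$QXQ^\top$&$I_n$&$n(n+1)/2$\\
$\LGr(\mathbb C^{2n})$&$\mathrm{Sp}(n)\subset\mathrm U(2n)$&$QXQ^{\mathsf L}$&$I_{2n}$&$n(n+1)$\\
$\LGr(\mathbb H^{2n})$&$\mathrm U(2n)$&$QXQ^{\mathsf S}$&$I_{2n}$&$n(2n-1)$
\end{tabular}
\medskip
\caption{The matrix manifolds as group orbits.}\label{tab:M}
\end{table}

The Frobenius norm induces a Riemannian metric on $\M$, with volume $V$, normalized volume measure $\mu$, and Laplace--Beltrami operator $\Delta$. The manifold lies on a sphere centered at $\bar X=\int X\,d\mu(X)$, whose radius we call $R$. We write $\|\cdot\|_2$ for the norm of $L_2(\mu)$.

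\subsection{Worst-case error of optimally weighted independent points}

Fix $\nu,\kappa,\sigma>0$ and put
\[
s=\nu+d/2,\qquad\delta=2\nu/d,\qquad\beta=2s/d=1+\delta.
\]
Let $H$ be the reproducing kernel Hilbert space of the Mat\'ern kernel
\[
K(X,Y)=\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu K_\nu(z),\qquad z=\sqrt{2\nu}\,\|X-Y\|_{\mathrm F}/\kappa.
\]
By \cite[Theorem 2.4]{SGL}, $K$ is strictly positive definite, $\gamma=\int K(X,Y)\,d\mu(Y)$ is a positive constant, and $H$ equals the Sobolev space $H^s$ with an equivalent norm. Here $\|f\|_{H^s}=\|\Lambda^sf\|_2$ and $\Lambda=(I-\Delta)^{1/2}$. For points $\X=(X_1,\dots,X_N)$ and real weights $w$, let
\[
\WCE(\X,w,H)=\sup_{\|f\|_H\le1}\Big|\int f\,d\mu-\sum_iw_if(X_i)\Big|.
\]
Among weights with sum one, this is minimized by $\widehat w=G^{-1}\vec1/(\vec1^\top G^{-1}\vec1)$, where $G_{ij}=K(X_i,X_j)$. For independent $X_1,X_2,\ldots\sim\mu$ we write
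\[
e_N=\WCE(\X,\widehat w,H),\qquad\varepsilon_N=\E e_N^2.
\]
The minimum $\widetilde e_N$ over all real weights satisfies, for any distinct points \cite[Theorem 2.1]{SGL},
\begin{equation}\label{eq:id}
e_N^2=\widetilde e_N^2/(1-\widetilde e_N^2/\gamma).
\end{equation}
Finally, $e_N^\opt$ is the infimum of $\WCE(\X,w,H)$ over all $N$ points and all real weights with sum one.

The main result of \cite{SGL}, its Corollary 2.5, builds on Ehler, Gr\"af, and Oates \cite{EGO} and reads
\begin{equation}\label{eq:old}
(\E e_N^q)^{1/q}\lesssim N^{-s/d}(\log N)^{s/d},\qquad q\ge1/s,
\end{equation}
with the same bound for $\WCE(\X,\widehat w,H^s)$. The logarithm is already known to be unnecessary. Krieg and Sonnleitner \cite{KS} showed on every closed manifold that $\widetilde e_N$ is comparable to $\|\mathrm{dist}(\cdot,\X)\|_{L_{2s}}^s$, whose moments have order $N^{-s/d}$. This is the closest earlier result. Its comparison constants depend on the manifold in an unspecified way, so it yields neither a limit for the error nor a bound uniform in $d$.

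For general kernels, the spectral bounds for random points in \cite{Bach,EM,NSU} require logarithmic oversampling; \cite{NSU} removes it by selecting a subset of the points. On spheres with equal weights and distance kernels, explicit lower bounds appear in \cite{BB}, and the dependence on the dimension is studied in \cite{BDP}.

\subsection{Challenges addressed in this article}

We improve \eqref{eq:old} in two ways, leaving the cubature rule unchanged.
\begin{enumerate}
\item The first is to pass from an order to a limit, although each weight depends on all the points. Theorem~\ref{thm:limit} shows that for every $q>0$,
\begin{equation}\label{eq:B}
(\E e_N^q)^{1/q}\sim\sqrt{c_{d,\nu}B}\,N^{-s/d},\qquad
B=\frac{\sigma^2\,\Gamma(s)}{\Gamma(\nu+1)\Gamma(d/2)}\Big(\frac{\nu}{2\pi\kappa^2}\Big)^{\nu}\Big(\frac{V}{\Gamma(d/2+1)}\Big)^{\delta},
\end{equation}
where $c_{d,\nu}$ depends only on $d$ and $\nu$ and equals $1+O(\delta\log(1/\delta))$ as $\delta\to0$. We localize the problem by adding an $L_2$ term to the norm, and show that a small fraction of extra points pays for this change.
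\item The second is to control all sample sizes and dimensions at once. Theorem~\ref{thm:uniform} shows that, when $\kappa\le2R$ is comparable to $R$,
\begin{equation}\label{eq:regimes}
\varepsilon_N\asymp(e_N^\opt)^2\asymp\frac{\sigma^2}{N}
\begin{cases}
\Big(1+\dfrac{\log N}{\log(2+d/\log N)}\Big)^{-\nu},&2\le N\le4^d,\\[2mm]
(dN^{2/d})^{-\nu},&N>4^d,
\end{cases}
\end{equation}
with constants independent of $N$ and of the matrix sizes. The proof uses the matrix models to obtain geometric estimates with no hidden dependence on $d$.
\end{enumerate}

\subsection{Outline of remaining sections}

Section~\ref{sec:tools} collects spectral tools, and Section~\ref{sec:limit} proves the limit theorem. Section~\ref{sec:geo} contains the geometric estimates, which Section~\ref{sec:uniform} turns into uniform error bounds. Section~\ref{sec:values} evaluates the constants in examples, and Section~\ref{sec:end} lists what remains open.

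\section{Methods}

\subsection{Spectral bounds for the weighted cubature error}\label{sec:tools}

Let $\mathsf K$ be the integral operator of $K$ on $L_2(\mu)$. It has an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\varphi_2,\dots$ with eigenvalues $\gamma$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Put $T(m)=\sum_{\ell>m}\lambda_\ell$, so that $T(0)=\sigma^2-\gamma=e_1^2$. The first lemma is a standard application of pseudodifferential calculus \cite{Shubin}.

\begin{lemma}\label{lem:symbol}
Let $b=\sigma^2(4\pi)^{d/2}(2\nu/\kappa^2)^\nu\,\Gamma(s)/(\Gamma(\nu)V)$.
\begin{enumerate}
\item $\mathsf K=b\Lambda^{-s}(I+E)\Lambda^{-s}$, where $E$ is compact and $I+E$ is invertible.
\item For each $\epsilon>0$ there is a $C_\epsilon$ with $\big|b\|f\|_H^2-\|f\|_{H^s}^2\big|\le\epsilon\|f\|_{H^s}^2+C_\epsilon\|f\|_2^2$ for all $f\in H$.
\item $\lambda_\ell\sim\delta B\ell^{-\beta}$, and hence $T(m)\sim Bm^{-\delta}$.
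\end{enumerate}
\end{lemma}

\begin{proof}
The Mat\'ern function on $\R^d$ has Fourier transform $F(\omega)=bV(2\nu/\kappa^2+|\omega|^2)^{-s}$ \cite[Chapter 4]{RW}, and $K$ is smooth off the diagonal. In a small convex chart, $X(x)-X(y)=W(x,y)(x-y)$, where the average $W$ of the Jacobian over the segment has rank $d$. With $P=(W^\top W)^{1/2}$ we have $\|X(x)-X(y)\|_{\mathrm F}=|P(x-y)|$, so
\[
K(X(x),X(y))=(2\pi)^{-d}\int_{\R^d}e^{\mathrm i(x-y)\cdot\omega}F(P^{-1}\omega)\det P^{-1}\,d\omega.
\]
The metric tensor is $P(y,y)^2$, and $d\mu=\det P(y,y)\,dy/V$. Thus $\mathsf K$ is a classical pseudodifferential operator with principal symbol $b|\omega|^{-2s}$, the length being Riemannian. By Seeley's theorem on complex powers, so is $b\Lambda^{-2s}$. Hence $E$ has order $-1$ and is compact. Equivalence of the norms of $H$ and $H^s$ makes $I+E$ invertible.

Next, $b\|f\|_H^2=\langle(I+E')v,v\rangle$ with $v=\Lambda^sf$ and $E'=(I+E)^{-1}-I$. Approximating the compact operator $E'$ by its compression to finitely many eigenspaces of $\Delta$ gives item (2). Item (3) follows from item (2), the min--max principle, and Weyl's law, which says that the $\ell$th eigenvalue of $-\Delta$ is asymptotic to $4\pi(\Gamma(d/2+1)\ell/V)^{2/d}$. Indeed,
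\begin{equation}\label{eq:bB}
bV^\beta=\delta B\,(4\pi)^s\,\Gamma(d/2+1)^\beta.\qedhere
\end{equation}
\end{proof}

Write $\phi(X)=K(\cdot,X)$. Let $r_N(X)$ be $\phi(X)$ minus its orthogonal projection onto the affine hull of $\phi(X_1),\dots,\phi(X_N)$. Then
\[
v_N:=\int r_N\,d\mu=\int\phi\,d\mu-\sum_i\widehat w_i\phi(X_i),\qquad e_N=\|v_N\|_H.
\]
Adding a point projects every $r_N(X)$ onto the orthogonal complement of $r_N(X_{N+1})$. The recursion in the next proof has the form of the heuristic upper continuous approximation to learning curves of Sollich and Halees \cite{SH}, and of the recursion for randomly pivoted Cholesky \cite{CETW,EM}. For uniform points it is justified by symmetry.

\begin{lemma}\label{lem:rec}
There are numbers $0=t_1<t_2<\cdots$ such that
\begin{gather}
t_N\,\E\Big\|\int g\,r_N\,d\mu\Big\|_H^2\le\|g\|_2^2\qquad\text{for all }g\in L_2(\mu),\label{eq:g}\\
N\le1+2\log(1+t_NT(0))+\sum_{\ell\ge1}\log(1+t_N\lambda_\ell).\label{eq:logdet}
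\end{gather}
In particular $\varepsilon_N\le1/t_N$. Moreover, for $q\in\mathbb N$,
\begin{equation}\label{eq:mom}
(\E e_N^{2q})^{1/q}\le\varepsilon_{\max\{1,\lfloor N/q\rfloor\}}.
\end{equation}
\end{lemma}

\begin{proof}
By invariance, $\tau_N=\E\|r_N(X)\|_H^2>0$ does not depend on $X$. Put $t_N=\sum_{j<N}1/\tau_j$. For $\|g\|_2=1$, let $v=\int g\,r_N\,d\mu$ and $c_N(g)=\E\|v\|_H^2$. Then
\[
c_N(g)=\E\int g(X)\langle v,r_N(X)\rangle_H\,d\mu(X),\qquad
c_N(g)-c_{N+1}(g)=\E\int\frac{\langle v,r_N(X)\rangle_H^2}{\|r_N(X)\|_H^2}\,d\mu(X).
\]
Cauchy--Schwarz gives $c_N^2\le(c_N-c_{N+1})\tau_N$, so $1/c_{N+1}\ge1/c_N+1/\tau_N$. Therefore $c_N\le c_1/(1+t_Nc_1)$, which proves \eqref{eq:g}.

Set $\lambda_0=T(0)$. Then $c_1(\varphi_\ell)=\lambda_\ell$ for all $\ell\ge0$, and Parseval's identity gives
\[
\tau_N=\sum_{\ell\ge0}c_N(\varphi_\ell)\le\sum_{\ell\ge0}x_\ell,\qquad x_\ell=\frac{\lambda_\ell}{1+t_N\lambda_\ell}.
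\]
Let $p_\ell=x_\ell/\sum_jx_j$ and note that $p_\ell\le p_0\le1$. From $N$ to $N+1$, the term $\log(1+t_N\lambda_\ell)$ grows by $\log(1+x_\ell/\tau_N)\ge\log(1+p_\ell)\ge p_\ell(1-p_0/2)$. The right side of \eqref{eq:logdet} counts $\ell=0$ twice, so it grows by at least $(1+p_0)(1-p_0/2)\ge1$. This proves \eqref{eq:logdet}.

If $N\ge q$, split off $q$ disjoint blocks of $\lfloor N/q\rfloor$ points. Their errors are independent and each is at least $e_N$, which gives \eqref{eq:mom}. If $N<q$, use that $e_N\le e_1$ and that $e_1$ is deterministic.
\end{proof}

For lower bounds we write $K$ as a mixture of Gaussians. Let $U$ have density $u^{\nu-1}e^{-u}/\Gamma(\nu)$. The identity $\int_0^\infty u^{\nu-1}e^{-u-z^2/(4u)}\,du=2(z/2)^\nu K_\nu(z)$ gives
\begin{equation}\label{eq:mix}
K=\sigma^2\E_Uk_\alpha,\qquad k_\alpha(X,Y)=e^{-\alpha\|X-Y\|_{\mathrm F}^2},\qquad\alpha=\frac{\nu}{2\kappa^2U}.
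\end{equation}
Put $\bar k(\alpha)=\int k_\alpha(X,Y)\,d\mu(Y)$. For arbitrary points and real weights with sum one, let $\xi=\mu-\sum_iw_i\delta_{X_i}$ and $\mathcal E(k)=\iint k\,d\xi\,d\xi$. This is nonnegative for positive semidefinite $k$, and $\WCE(\X,w,H)^2=\sigma^2\E_U\mathcal E(k_\alpha)$. The next inequality is a case of Vyb\'iral's variant of the Schur product theorem \cite{Vyb}; it was applied to sums of squared kernels in \cite{KV}.

\begin{lemma}\label{lem:schur}
If an invariant continuous kernel $k$ is the square of a real positive semidefinite kernel with unit diagonal, then $\mathcal E(k)\ge1/N-\int k(X,Y)\,d\mu(Y)$. In particular $\mathcal E(k_\alpha)\ge(1/N-\bar k(\alpha))_+$.
\end{lemma}

\begin{proof}
By invariance, $\mathcal E(k)=\sum_{i,j}w_iw_jk(X_i,X_j)-\int k(X,Y)\,d\mu(Y)$. Write $k(X_i,X_j)=(u_i^\top u_j)^2$ with unit vectors $u_i\in\R^N$. The double sum is the squared Frobenius norm of $\sum_iw_iu_iu_i^\top$, an $N\times N$ matrix of trace one, so it is at least $1/N$. Finally, $k_\alpha=k_{\alpha/2}^2$.
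\end{proof}

\subsection{Exact asymptotics of the worst-case error}\label{sec:limit}

Let $h=(V/N)^{1/d}$. As $\widetilde e_N$ is the norm of the integral on the functions vanishing at the points,
\begin{equation}\label{eq:Y}
Y_N:=\frac{\widetilde e_N^2}{bh^{2s}}=\sup_{f|_\X=0}\Big\{2\int f\,d\mu-bh^{2s}\|f\|_H^2\Big\}.
\end{equation}
Multiplying the quadratic term of such a supremum by a constant divides the supremum by that constant. We first treat a version with a positive mass $\theta$:
\[
S_N(\theta)=\sup_{f|_\X=0}\Big\{2\int f\,d\mu-\|f\|_\theta^2\Big\}\in[0,\theta^{-s}],\qquad\|f\|_\theta=\|(\theta-h^2\Delta)^{s/2}f\|_2.
\]
The proof uses a continuous form of the IMS localization of Schr\"odinger operators \cite[Section 3.1]{CFKS}.

\begin{lemma}\label{lem:local}
For each $\theta>0$, $S_N(\theta)$ converges in mean to a constant $S(\theta)$ depending only on $d,s,\theta$.
\end{lemma}

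\begin{proof}
In this proof we divide all distances by $h$ and integrate against the new volume, whose total mass is $N$. Then $NS_N(\theta)=\sup_{f|_\X=0}\{2\int f-\|f\|_*^2\}$ with $\|f\|_*=\|(\theta-\Delta)^{s/2}f\|_{L_2}$. In normal coordinates on a ball of fixed radius, the metric tends smoothly to the Euclidean one as $N\to\infty$.

First, we localize. Fix a smooth function $\chi$ on $[0,\infty)$, equal to one near zero and supported in $[0,1)$. For $L\ge1$ let $\chi_Z(X)$ be the multiple of $\chi(\mathrm{dist}(X,Z)/L)$ with $\int\chi_Z(X)^2\,dZ=\int\chi_Z(X)^2\,dX=1$; one multiple serves all $X$ and $Z$ by homogeneity. For $N\ge N_0(L)$ and the finitely many $j$ used below,
\begin{equation}\label{eq:cut}
\int|\nabla^j\chi_Z(X)|^2\,dZ\le C_jL^{-2j}.
\end{equation}
The maps $f\mapsto(\chi_Zf)_Z$ and $(f_Z)_Z\mapsto\int\chi_Zf_Z\,dZ$ have norm one between $L_2(\M)$ and $L_2(\M\times\M)$. Let $P=(\theta-\Delta)^m$ with $m=\lceil s/2\rceil$. The Leibniz rule gives
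\[
|P(\chi_Zf)-\chi_ZPf|\le C_\theta\sum_{j=1}^{2m}|\nabla^j\chi_Z|\sum_{i<2m}|\nabla^if|.
\]
Rescaling the elliptic estimates of the original metric gives $\|\nabla^if\|_{L_2}\le C\|(h^2-\Delta)^{i/2}f\|_{L_2}\le C_\theta\|Pf\|_{L_2}$ for $h^2\le\theta$. By \eqref{eq:cut}, and Cauchy--Schwarz in $Z$ for the second map, both maps have norm at most $\rho=1+C_\theta/L$ when $\|f\|_{L_2}$ is replaced by $\|Pf\|_{L_2}$. Interpolation between powers of $\theta-\Delta$ (the Heinz inequality) now yields
\begin{equation}\label{eq:IMS}
\int\|\chi_Zf\|_*^2\,dZ\le\rho^2\|f\|_*^2,\qquad\Big\|\int\chi_Zf_Z\,dZ\Big\|_*^2\le\rho^2\int\|f_Z\|_*^2\,dZ.
\end{equation}

Let $\Sigma_Z\in[0,\theta^{-s}]$ be the maximum of $2\int\chi_Zf-\|f\|_*^2$ over the $f$ that vanish at those $X_i$ within distance $L$ of $Z$, and let $f_Z$ be the maximizer. If $f|_\X=0$, then $\chi_Zf$ is admissible for $\Sigma_Z$, so $2\int f-\rho^2\|f\|_*^2\le\int\Sigma_Z\,dZ$ by \eqref{eq:IMS}. Conversely, $f=\int\chi_Zf_Z\,dZ$ vanishes on $\X$ and has $2\int f-\rho^{-2}\|f\|_*^2\ge\int\Sigma_Z\,dZ$. Hence
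\begin{equation}\label{eq:sand}
\rho^{-2}\bar\Sigma\le S_N(\theta)\le\rho^2\bar\Sigma,\qquad\bar\Sigma=\frac1N\int\Sigma_Z\,dZ.
\end{equation}

Next, we let $N\to\infty$ with $L$ fixed. Moving one point changes $\bar\Sigma$ by $O(L^d\theta^{-s}/N)$, so its variance is $O(1/N)$ by the Efron--Stein inequality. Its mean is $\E\Sigma_Z$ for any $Z$. The reproducing kernel for $\|\cdot\|_*$ is
\[
k(X,Y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\theta t}p_t(X,Y)\,dt,
\]
where $p_t$ is the heat kernel of the rescaled metric. By the short-time asymptotics of the original heat kernel \cite[Chapter VI]{Chavel}, $p_t\le C(1+t^{-d/2})$ uniformly in $N$, and $p_t$ tends to the Euclidean heat kernel in normal coordinates at $Z$. As $s>d/2$, the kernel $k$ converges boundedly to the strictly positive definite kernel of $(\theta-\Delta)^{-s}$ on $\R^d$. Now
\[
\Sigma_Z=\iint\chi_Z(X)k(X,Y)\chi_Z(Y)\,dX\,dY-y^\top[k(X_i,X_j)]^{-1}y,\qquad y_i=\int k(X_i,\cdot)\chi_Z,
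\]
where $i,j$ index the points in the ball. For each fixed configuration of distinct points in normal coordinates, this tends to its Euclidean counterpart. The law of the configuration tends in total variation to that of a unit intensity Poisson process. By bounded convergence, $\E\Sigma_Z$ tends to a number $S(\theta,L)\le\theta^{-s}$ defined on $\R^d$ alone.

Finally, $\rho\to1$ as $L\to\infty$. Thus \eqref{eq:sand} shows that $S(\theta)=\lim_LS(\theta,L)$ exists and that $S_N(\theta)\to S(\theta)$ in mean.
\end{proof}

We can now state the main result. Put
\[
c^-=\frac{\Gamma(d/2+1)^{\beta}}{\Gamma(s+1)},\qquad c^+=\delta\Big(\frac{\pi}{\sin(\pi/\beta)}\Big)^{\beta}.
\]

\begin{theorem}\label{thm:limit}
There is a constant $c_{d,\nu}$, depending only on $d$ and $\nu$, such that the following hold for every manifold in Table~\ref{tab:M} and all $\nu,\kappa,\sigma>0$, with $B$ as in \eqref{eq:B}.
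\begin{enumerate}
\item In $L_q$ for every $q<\infty$,
\[
N^{s/d}e_N\to\sqrt{c_{d,\nu}B},\qquad N^{s/d}\WCE(\X,\widehat w,H^s)\to\sqrt{c_{d,\nu}B/b}.
\]
\item $c^-\le\liminf_NN^\beta(e_N^\opt)^2/B\le c_{d,\nu}\le c^+$. Consequently
\[
\limsup_{N\to\infty}\frac{(\E e_N^q)^{1/q}}{e_N^\opt}\le\sqrt{c^+/c^-},
\]
and the right side tends to $e^{\nu/2}$ as $d\to\infty$ with $\nu$ fixed.
\item If $\delta<1$, then $c_{d,\nu}\ge(1-\delta)^2/(1+\delta)$. Hence $c_{d,\nu}=1+O(\delta\log(1/\delta))$ as $\delta\to0$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:logdet}, $t_N\to\infty$. Since $\int_0^\infty\log(1+x^{-\beta})\,dx=\pi/\sin(\pi/\beta)$, Lemma~\ref{lem:symbol}(3) shows that the right side of \eqref{eq:logdet} is asymptotic to $(\delta Bt_N)^{1/\beta}\pi/\sin(\pi/\beta)$. Therefore
\begin{equation}\label{eq:tN}
\varepsilon_N\le1/t_N\le(c^++o(1))BN^{-\beta}.
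\end{equation}
In particular $\E Y_N$ is bounded. Fix $\epsilon\in(0,1)$ and $\theta>0$. Lemma~\ref{lem:symbol}(2) and the inequality $(\theta+x)^s\le(1+\epsilon/2)x^s+C_\epsilon\theta^s$ give, for all large $N$,
\begin{equation}\label{eq:comp}
bh^{2s}\|f\|_H^2\le(1+\epsilon)\|f\|_\theta^2,\qquad
\|f\|_\theta^2\le(1+\epsilon)bh^{2s}\big(\|f\|_H^2+\zeta\|f\|_2^2\big),
\end{equation}
where $\zeta=C_\epsilon\theta^sN^\beta$ and $C_\epsilon$ denotes constants independent of $\theta$ and $N$. The first inequality gives $Y_N\ge S_N(\theta)/(1+\epsilon)$. By Lemma~\ref{lem:local}, $S^*=\sup_\theta S(\theta)$ is finite and
\begin{equation}\label{eq:neg}
\E(S^*-Y_N)_+\to0.
\end{equation}

For the matching upper bound we add $M=\lceil\epsilon N\rceil$ fresh points, as in the sprinkling arguments of percolation theory. Let $u$ maximize $2\int f\,d\mu-\|f\|_H^2-\zeta\|f\|_2^2$ subject to $f|_\X=0$. Then
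\[
\int f\,d\mu=\langle u,f\rangle_H+\zeta\int uf\,d\mu\qquad\text{whenever }f|_\X=0.
\]
The maximum equals $\|u\|_H^2+\zeta\|u\|_2^2$, and it is at most $(1+\epsilon)bh^{2s}S_N(\theta)$ by \eqref{eq:comp}. Let $r'_M$ be the residual formed from the fresh points alone. If $f$ also vanishes at these points, then $f(X)=\langle f,r'_M(X)\rangle_H$. It follows that
\[
\widetilde e_{N+M}\le\|u\|_H+\zeta\Big\|\int u\,r'_M\,d\mu\Big\|_H.
\]
The function $u$ is independent of the fresh points. So \eqref{eq:g}, Minkowski's inequality, and Cauchy--Schwarz give
\[
\E[\widetilde e_{N+M}^2\mid\X]\le\big(\|u\|_H+\zeta t_M^{-1/2}\|u\|_2\big)^2\le(1+\zeta/t_M)(1+\epsilon)bh^{2s}S_N(\theta).
\]
By \eqref{eq:tN}, $\zeta/t_M\le C_\epsilon\theta^s$. The numbers $N+M$ have bounded gaps and the error is monotone in the sample size, so
\[
\limsup_N\E Y_N\le(1+C_\epsilon\theta^s)(1+\epsilon)^{1+\beta}S^*.
\]
Let $\theta\to0$ and then $\epsilon\to0$. Together with \eqref{eq:neg}, this proves $Y_N\to S^*$ in mean. By \eqref{eq:id}, \eqref{eq:bB}, and \eqref{eq:Y}, $N^\beta e_N^2\to c_{d,\nu}B$ in probability, where
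\[
c_{d,\nu}=\delta(4\pi)^s\,\Gamma(d/2+1)^\beta S^*.
\]
All moments of $N^\beta e_N^2$ are bounded by \eqref{eq:mom} and \eqref{eq:tN}, so the convergence holds in every $L_q$.

To pass to $H^s$, note that $v_N$ is orthogonal in $H$ to $1$ and to $\phi(X_i)-\phi(X_1)$ for $i\le N$. Almost surely the sequence $(X_i)$ is dense in $\M$. These vectors, over all $i$, then span a dense subspace, so $v_N/\|v_N\|_H\to0$ weakly. Let $z_N=\Lambda^{-s}(\mu-\sum_i\widehat w_i\delta_{X_i})$. Then $\|z_N\|_2=\WCE(\X,\widehat w,H^s)$, and $z_N/\|z_N\|_2\to0$ weakly by norm equivalence. Since $e_N^2=b\langle(I+E)z_N,z_N\rangle$ with $E$ compact, $e_N^2/\|z_N\|_2^2\to b$ almost surely. This ratio is bounded away from zero, which gives the second limit.

(2) The bound $c_{d,\nu}\le c^+$ follows from \eqref{eq:tN}, and the middle inequality from $e_N^\opt\le e_N$. Laplace's method gives $\bar k(\alpha)\sim(\pi/\alpha)^{d/2}/V$ as $\alpha\to\infty$. Substitute $U=u_Nx$ in \eqref{eq:mix}, where $u_N=\nu h^2/(2\pi\kappa^2)$. Then $N\bar k(\alpha)\to x^{d/2}$. By Lemma~\ref{lem:schur} and Fatou's lemma,
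\[
(e_N^\opt)^2\ge(1-o(1))\frac{\sigma^2u_N^\nu}{N\Gamma(\nu)}\int_0^1x^{\nu-1}(1-x^{d/2})\,dx=(c^--o(1))BN^{-\beta}.
\]
As $\delta\to0$ we have $c^+=1+O(\delta\log(1/\delta))$. For fixed $\nu$, Stirling's formula gives $c^-\to e^{-\nu}$.

(3) The vector $v_{N-1}-v_N$ is a multiple of $r_{N-1}(X_N)$. Comparing coefficients of $\phi(X_N)$ shows that the multiple is $\widehat w_N$. Also $\|r_{N-1}(X_N)\|_H^2\ge1/(G^{-1})_{NN}$, the squared distance from $\phi(X_N)$ to the linear span of the others. Exchangeability, Cauchy--Schwarz with $\sum_i\widehat w_i=1$, and Jensen's inequality give
\begin{equation}\label{eq:drop}
\varepsilon_{N-1}-\varepsilon_N\ge\frac1N\E\sum_i\frac{\widehat w_i^2}{(G^{-1})_{ii}}\ge\frac1{N\,\E\tr G^{-1}}.
\end{equation}

Let $F_N(y)$ be the expected fraction of eigenvalues of $G$ that are at most $y$. Call $m$ a gap if $\lambda_m>\lambda_{m+1}$. At a gap, the kernel $\sum_{\ell>m}\lambda_\ell\varphi_\ell(X)\varphi_\ell(Y)$ is invariant, so its diagonal equals $T(m)$. Hence $G\succeq T(m)I+W$, where $W$ is the off-diagonal part of its Gram matrix and $\E\|W\|_{\mathrm F}^2=N(N-1)\sum_{\ell>m}\lambda_\ell^2$. If $y\le(1-\delta)T(m)$, counting the eigenvalues of $W$ that are at most $-\delta T(m)$ gives
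\[
\frac{F_N(y)}N\le\frac{\sum_{\ell>m}\lambda_\ell^2}{\delta^2T(m)^2}\sim\frac1{(1+2\delta)m}\qquad(m\to\infty).
\]
By Lemma~\ref{lem:symbol}(3), the ratio of consecutive gaps tends to one. The largest admissible gap is therefore asymptotic to $((1-\delta)B/y)^{1/\delta}$ as $y\to0$. Since $1+2\delta>1$, there is a $y_*>0$, independent of $N$, such that
\[
F_N(y)\le\min\{1,(y/y_N)^{1/\delta}\}\quad\text{for }y\le y_*,\qquad y_N=(1-\delta)BN^{-\delta}.
\]
Thus
\[
\frac1N\E\tr G^{-1}=\int_0^\infty\frac{F_N(y)}{y^2}\,dy\le\frac1{y_*}+\frac1{(1-\delta)y_N}.
\]
By \eqref{eq:drop}, $\varepsilon_{N-1}-\varepsilon_N\ge(1-o(1))(1-\delta)^2BN^{-2-\delta}$. Summing over all sample sizes beyond $N$ proves the claim.
\end{proof}

\subsection{Geometry of the matrix manifolds}\label{sec:geo}

Define
\[
\eta=\sqrt2\ \text{ (Stiefel)},\qquad\eta=1\ \text{ (Lagrangian Grassmann)},\qquad\eta=\frac{\max_{i\ne j}|a_i-a_j|}{\min_{i\ne j}|a_i-a_j|}\ \text{ (flag)}.
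\]
In particular $\eta=1$ for Grassmann manifolds. For $x>0$ and integers $j\ge0$ let
\[
D_x(j)=\binom{x/2+j}{j}=\prod_{i=1}^j\Big(1+\frac x{2i}\Big).
\]
Covering bounds like item (2) below go back to Szarek \cite{Sz}, and the proof of item (4) is the computation behind Huisken's monotonicity formula \cite{Hu}.

\begin{lemma}\label{lem:geo}
Translate and scale $\M$ so that $\bar X=0$ and $R=1$.
\begin{enumerate}
\item The restrictions to $\M$ of polynomials of degree at most $j$ form a space $\mathcal P_j$ of dimension at most $\binom{2d+2j}{2j}$.
\item For $0<\rho\le1$, at most $(4\pi\eta/\rho)^d$ Frobenius balls of radius $\rho$ cover $\M$.
\item $m_j:=\int\langle X,Y\rangle_{\mathrm F}^{2j}\,d\mu(Y)\le1/D_{d/\eta^2}(j)$ for $X\in\M$.
\item $\bar k(\alpha)\le(\eta^4d/\alpha)^{d/2}$ for all $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The centered manifold lies in a representation $\mathcal W$ of $\G$ that is a sum of copies of one real irreducible representation. For Stiefel manifolds $\mathcal W=(\F^n)^k$, and for flags it consists of the traceless Hermitian matrices over $\F$. In the three Lagrangian cases, the isometries $X\mapsto X$, $X\mapsto\mathrm iXI_{n,n}$, and $X\mapsto XJ_{2n}$ identify it with $\mathrm{Sym}^2\mathbb C^n$, the adjoint representation $\mathfrak{sp}(n)$, and $\bigwedge^2\mathbb C^{2n}$.

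Give the Lie algebra $\mathfrak g$ of $\G$ the Frobenius inner product. Let $A_i$ be the skew-symmetric operators by which an orthonormal basis of $\mathfrak g$ acts on $\mathcal W$. The Casimir operator $-\sum_iA_i^2$ does not depend on the basis, and it equals a scalar $c$ by Schur's lemma. The derivative $\mathfrak g\to T_Y\M$ of the action has $d$ nonzero singular values, independent of $Y$. Let $\ell_-$ and $\ell_+$ be the extreme ones. Then
\begin{equation}\label{eq:cas}
d\ell_-^2\le c=\sum_i\|A_iY\|_{\mathrm F}^2\le d\ell_+^2,\qquad\ell_+\le\eta\ell_-.
\end{equation}
To check the last inequality, compute at the base point before scaling. For Stiefel manifolds the singular values lie in $\{1,1/\sqrt2\}$. For flags, block $(i,j)$ is multiplied by $a_j-a_i$. In the Lagrangian cases the derivative is $A\mapsto A+A^\sharp$, where $\sharp\in\{\top,\mathsf L,\mathsf S\}$ is an isometric involution of $\mathfrak g$, so it is twice an orthogonal projection.

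(1) It suffices to show that $\M$ lies in the image of a polynomial map of degree at most two in at most $2d$ real variables. In the Stiefel and Lagrangian cases, $\dim\mathcal W$ is $\mathsf fnk$, $n(n+1)$, $2n^2+n$, or $2n(2n-1)$, and each is at most $2d$. For a flag, let $n_*$ be the largest block size and $a_*$ its eigenvalue. Before centering, $X=a_*I+\sum_j(a_j-a_*)Q_jQ_j^*$, where the $Q_j$ are the other blocks of columns. These have $\mathsf fn(n-n_*)\le\mathsf f(n^2-\sum_jn_j^2)=2d$ real entries.

(2) Each element of the identity component of $\G$ is the exponential of an element of $\mathfrak g$ of spectral norm at most $\pi$. The resulting curve in $\M$ has Frobenius speed at most $2\pi$. Now give $\M$ the quotient metric of the bi-invariant metric of $\G$. Its diameter is at most $2\pi/\ell_-$, and its curvature is nonnegative by O'Neill's formula. By the Bishop--Gromov inequality, a ball of radius $t\le2\pi/\ell_-$ has $\mu$-measure at least $(t\ell_-/2\pi)^d$; see \cite{Pet} for both facts. Taking $t=\rho/(2\ell_+)$ shows that each Frobenius ball of radius $\rho/2$ centered on $\M$ has measure at least $(\rho/4\pi\eta)^d$. A maximal $\rho$-separated set gives the covering.

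(3) Let $f(Y)=\langle X,Y\rangle_{\mathrm F}$, and let $\partial_i$ differentiate along the field $A_iY$, whose flow preserves $\mu$. Then $\sum_i\partial_i^2f=-cf$ and
\[
\sum_i(\partial_if)^2=\sum_i\langle X-fY,A_iY\rangle_{\mathrm F}^2\le\ell_+^2(1-f^2).
\]
Integration by parts gives $c\,m_j\le(2j-1)\ell_+^2(m_{j-1}-m_j)$. As $c/\ell_+^2\ge d/\eta^2$, we get $m_j\le m_{j-1}/(1+d/(2j\eta^2))$.

(4) Let $\vec H=\Delta Y$ be the mean curvature vector. At a given $Y$, choose the basis of $\mathfrak g$ to consist of singular vectors, the first $d$ having nonzero singular values $\ell_i$. Then $\vec H$ is the normal part of $\sum_{i\le d}\ell_i^{-2}A_i^2Y$. Since $0\preceq-\sum_{i\le d}\ell_i^{-2}A_i^2\preceq c\ell_-^{-2}I$, \eqref{eq:cas} gives $|\vec H|\le\eta^2d$.

Split $Z=Y-X$ into its tangential and normal parts $Z_\parallel$ and $Z_\perp$ at $Y$. The divergence theorem for the field $k_\alpha Z_\parallel$ gives $\int(d+\langle\vec H,Z_\perp\rangle-2\alpha|Z_\parallel|^2)k_\alpha\,d\mu(Y)=0$. Therefore
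\[
\bar k'(\alpha)+\frac d{2\alpha}\bar k(\alpha)=-\int\Big(|Z_\perp|^2+\frac{\langle\vec H,Z_\perp\rangle}{2\alpha}\Big)k_\alpha\,d\mu(Y)\le\frac{\eta^4d^2}{16\alpha^2}\bar k(\alpha).
\]
Integrating from $\alpha_0=\eta^4d/8$ and using $\bar k\le1$ gives $\bar k(\alpha)\le(e\alpha_0/\alpha)^{d/2}$ for $\alpha\ge\alpha_0$. For smaller $\alpha$ the claim is trivial.
\end{proof}

\subsection{Error bounds uniform in the dimension}\label{sec:uniform}

The error at finite sample sizes is governed by
\[
J(N)=\min\{j\ge1:D_d(j)\ge N\},\qquad\psi(N)=\min\Big\{1,\Big(\frac{R^2}{\kappa^2J(N)}\Big)^\nu\Big\}.
\]
Note that $D_d(J(N)-1)\le N\le D_d(J(N))$.

\begin{lemma}\label{lem:comb}
The following hold for all $d\ge1$.
\begin{enumerate}
\item $\psi(N)\le\psi(M)\le3^\nu(N/M)^{2\nu}\psi(N)$ for $1\le M\le N$.
\item There is an integer $L$, depending only on $\eta$, with $D_{d/\eta^2}(Lj)\ge\max\{\binom{2d+2j}{2j},2D_d(j)\}$ for $1\le j\le d$.
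\item $D_d(j-1)\ge(j/2d)^{d/2}$ for $j\ge1$, and $D_d(j)\le(16j/d)^{d/2}$ for $j\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) From $1+d/(2i)\ge(1+1/i)^{1/2}$ we get $D_d(mj)\ge(m/2)^{1/2}D_d(j)$ for $m,j\in\mathbb N$. Hence $J(N)\le3(N/M)^2J(M)$.

(2) Let $u=d/j\ge1$. Both terms of the maximum are at most $(2eu)^{2j}$, because $D_d(j)\le\binom{d+j}j\le(2eu)^j$. Grouping factors in blocks of $j$ gives
\[
D_{d/\eta^2}(Lj)^{1/j}\ge\prod_{i=1}^L\Big(1+\frac u{2i\eta^2}\Big)\ge\frac{u^2}{8\eta^4}\prod_{i=3}^L\Big(1+\frac1{2i\eta^2}\Big),
\]
and the last product diverges as $L\to\infty$.

(3) Multiply the inequalities $1+d/(2i)\ge(1+1/(i+d/2))^{d/2}$ to obtain the first bound. For the second, use $D_d(d)\le4^d$ and $\prod_{d<i\le j}(1+d/(2i))\le(j/d)^{d/2}$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\M$ be any manifold in Table~\ref{tab:M}, and suppose that $\kappa\le2R$ or $\nu<1$. There are $c,C>0$, depending only on $\nu$ and $\eta$, such that for all $N,q\in\mathbb N$,
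\[
c\,\frac{\sigma^2\psi(N)}N\le(e_N^\opt)^2\le(\E e_N^{2q})^{1/q}\le Cq^{1+2\nu}\,\frac{\sigma^2\psi(N)}N.
\]
\end{theorem}

\begin{proof}
Normalize so that $\bar X=0$ and $R=\sigma=1$. All constants below depend only on $\nu$ and $\eta$.

First, we prove the lower bound. The expansion in powers of the inner product follows Bilyk and Brauchart \cite{BB}. Fix any rule with weights summing to one and let $J=J(N)$. If $J>d$ and $\alpha\ge64\eta^4J$, Lemmas~\ref{lem:geo}(4) and \ref{lem:comb}(3) give $\bar k(\alpha)\le2^{-d}/N$. Then $\mathcal E(k_\alpha)\ge1/(2N)$ by Lemma~\ref{lem:schur}.

If $J\le d$, Lemmas~\ref{lem:geo}(3) and \ref{lem:comb}(2) give $m_j\le1/(2N)$ for $j\ge LJ$. For these $j$, Lemma~\ref{lem:schur} gives $\mathcal E(\langle\cdot,\cdot\rangle_{\mathrm F}^{2j})\ge1/(2N)$. Now
\[
k_\alpha(X,Y)=\sum_{i\ge0}e^{-2\alpha}\frac{(2\alpha)^i}{i!}\langle X,Y\rangle_{\mathrm F}^i,
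\]
and every term is positive semidefinite. A Poisson variable of mean $2\alpha$ is even with probability at least $1/2$, and is below $\alpha$ with probability at most $2/\alpha$. So $\mathcal E(k_\alpha)\ge1/(8N)$ for $\alpha\ge\max\{8,2LJ\}$. In both cases \eqref{eq:mix} yields
\[
\WCE(\X,w,H)^2\ge\frac1{8N}\,\mathbb P\Big(U\le\frac{c}{\kappa^2J}\Big)\ge c'\frac{\psi(N)}N.
\]

Next, we show that
\begin{equation}\label{eq:tail}
T(m-1)\le C\psi(m)\qquad\text{for all }m\in\mathbb N.
\end{equation}
Suppose that $n_\rho$ balls of radius $\rho$ cover $\M$, that $j>\nu$ is an integer, and that $n_\rho\dim\mathcal P_{j-1}\le m$. Partition $\M$ according to the balls, and let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $j$. Its range contains the constants and has dimension at most $m$. Ky Fan's principle gives $T(m-1)\le\tr((I-\Pi)\mathsf K)$.

Write $k_\alpha(X,Y)=\E_\omega e^{\mathrm i\langle\omega,X-Y\rangle}$, where $\omega$ is centered Gaussian with covariance $2\alpha I$. The contribution of $k_\alpha$ to the trace is $\E_\omega\|(I-\Pi)e^{\mathrm i\langle\omega,\cdot\rangle}\|_2^2\le1$. Taylor expansion about the center of each ball also bounds it by
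\[
\frac{(2\alpha\rho^2)^j(2j-1)!!}{j!^2}\le\Big(\frac{4e\alpha\rho^2}j\Big)^j=\Big(\frac yU\Big)^j,\qquad y=\frac{2e\nu\rho^2}{\kappa^2j}.
\]
Consequently
\begin{equation}\label{eq:taylor}
T(m-1)\le\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}\min\{1,(y/u)^j\}\,du\le C\Big(\frac{\rho^2}{\kappa^2j}\Big)^\nu.
\end{equation}
Now let $J=J(m)$ and $C_1=4^{2+\lceil\nu\rceil}$, and fix an integer $C_2\ge\max\{L,2(4\pi\eta C_1)^2\}$. Since $T\le1$, the following cases establish \eqref{eq:tail}.
\begin{itemize}
\item If $J\ge C_2d$, take $j=d+\lceil\nu\rceil$ and $\rho=4\pi\eta C_1(2d/J)^{1/2}\le1$. Lemma~\ref{lem:geo} gives $\dim\mathcal P_{j-1}\le C_1^d$ and then $n_\rho\dim\mathcal P_{j-1}\le(J/2d)^{d/2}\le D_d(J-1)\le m$. So \eqref{eq:taylor} applies, with $\rho^2/j\le C_2/J$.
\item If $J<C_2d$ and $j=\lfloor(J-1)/C_2\rfloor>\nu$, use the single unit ball centered at the origin. Lemma~\ref{lem:comb}(2) gives $\dim\mathcal P_{j-1}\le D_d(Lj)\le D_d(J-1)\le m$. So \eqref{eq:taylor} applies, with $j\ge J/(2C_2)$.
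\item Otherwise $J\le C_2(\nu+1)$. If $\kappa\le2$, then $\psi(m)\ge c$. If $\nu<1$, apply \eqref{eq:taylor} with $j=\rho=n_\rho=1$.
\end{itemize}

Finally, we prove the upper bound. Monotonicity of the eigenvalues, \eqref{eq:tail}, and Lemma~\ref{lem:comb}(1) give $\lambda_\ell\le2T(\lceil\ell/2\rceil-1)/\ell\le C\psi(\ell)/\ell$. Suppose that $t_N\le M/\psi(M)$ for some $M\in\mathbb N$. Then \eqref{eq:logdet} gives
\[
N\le1+2\log(1+CM^{1+2\nu})+\sum_{\ell\le M}\log\big(1+C(M/\ell)^{1+2\nu}\big)+\frac{MT(M)}{\psi(M)}\le C_3M,
\]
with $C_3\ge1$. If $N\ge2C_3$, this is false for $M=\lfloor N/(2C_3)\rfloor$. Hence $\varepsilon_N\le1/t_N<\psi(M)/M\le C\psi(N)/N$. If $N<2C_3$, then $\varepsilon_N\le T(0)\le C\psi(1)\le C'\psi(N)/N$. The higher moments follow from \eqref{eq:mom} and Lemma~\ref{lem:comb}(1), since $\max\{1,\lfloor N/q\rfloor\}\ge N/(2q)$.
\end{proof}

\begin{remark}[The two regimes]
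For $N>4^d$ we have $J(N)>d$, and Lemma~\ref{lem:comb}(3) gives $dN^{2/d}/16\le J(N)\le2dN^{2/d}$. For $2\le N\le4^d$ it gives $J(N)\le32d$. In the range $1\le j\le32d$, the bounds $(1+d/2j)^j\le D_d(j)\le(e+ed/j)^j$ show that $\log D_d(j)\asymp j\log(2+d/j)$. Inverting gives $J(N)\asymp1+\log N/\log(2+d/\log N)$. This is \eqref{eq:regimes}.
\end{remark}

\begin{remark}[Scope]
The condition $\kappa\le2R$ covers the median lengthscale used in \cite{SGL}. By \eqref{eq:id}, allowing weights of arbitrary sum multiplies $(e_N^\opt)^2$ by $\gamma/(\gamma+(e_N^\opt)^2)$. This factor tends to one, so Theorem~\ref{thm:limit}(2) holds against all real weights. It is also at least $\gamma/\sigma^2$, which is bounded below in terms of $\nu$ and $\kappa/R$. For $\kappa$ comparable to $R$, Theorem~\ref{thm:uniform} therefore holds against all real weights too.
\end{remark}

\section{Numerical Values}\label{sec:values}

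Table~\ref{tab:c} evaluates the bounds of Theorem~\ref{thm:limit} at $\nu=1/2$ for four manifolds from the experiments of \cite{SGL}. The last column bounds the factor by which any choice of points and weights can reduce the error as $N\to\infty$. In the last row, $\sqrt BN^{-s/d}$ gives the asymptotic error to within six percent.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
manifold&$d$&interval containing $c_{d,1/2}$&$\sqrt{c^+/c^-}$\\\hline
complete flags in $\R^3$&3&$[0.73,\,2.44]$&$1.83$\\
complete flags in $\R^6$&15&$[0.81,\,1.30]$&$1.41$\\
$\mathrm{Gr}(5,\R^{10})$&25&$[0.88,\,1.19]$&$1.36$\\
$\mathrm V(1,\R^{50})$&49&$[0.94,\,1.11]$&$1.33$
\end{tabular}
\medskip
\caption{Values of the proved bounds, rounded outward.}\label{tab:c}
\end{table}

\section{Conclusion}\label{sec:end}

This article replaced the order bound \eqref{eq:old} by a limit theorem, whose constant is explicit up to a factor tending to one as $\nu/d\to0$. It also showed that independent points with Mat\'ern weights are within a dimension-free factor of the best rule at every sample size. By \eqref{eq:regimes}, the gain over the order $N^{-1/2}$ is at most a power of $\log N$ until $N$ is exponential in $d$, and no other choice of points avoids this. We have not found a closed form for $c_{d,\nu}$ or a rate of convergence in Theorem~\ref{thm:limit}(1). We also do not know whether the dependence on $\eta$ is needed when independent and optimal points on flag manifolds are compared at finite $N$.

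\end{document}
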